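\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\ex}[2]{\exists #1[#2]}
\newcommand{\ds}[3]{(#1,#2)\rightarrow #3}
\newcommand{\ol}{\overline}
\newcommand{\cm}[1]{\mathit{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of Proposition~\ref{#1}.}\ }
\begin{document}

\title{The Power Of Structural Learning\\ In Quantifier Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Quantifier Elimination (QE) for CNF formulas with existential
quantifiers. Structural learning, proposed by Goldberg, re-uses
D-sequents, i.e.\ records of clause redundancy. We determine how much
re-use can shorten a proof. We work with Goldberg's rules for a fixed
formula, under a side condition that turns every D-sequent into a
procedure for repairing an assignment. First, we give explicit formulas
with $n$ free variables that have derivations of polynomial size but
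need size $2^{n^{\Omega(1)}}$ without re-use. The lower bound is
unconditional. It also holds for clause elimination by RAT or
substitution redundancy with a SAT oracle, if at most $\sqrt n$ new
variables are used. Second, we show that recovering a satisfying
assignment from a derivation is PLS-complete. So a superpolynomial gap
exists even with unlimited new variables, unless PLS has
polynomial-size circuits. Third, we allow adding arbitrary quantified
clauses and variables. On formulas true for all values of the free
variables, proofs with and without re-use are then polynomially
equivalent to the sequent calculi $G_1$ and $G_1^*$ respectively.
\end{abstract}

\section{Introduction}
Given a CNF formula $F(X,Y)$, Quantifier Elimination (QE) asks for a
formula $F^*(Y)$ equivalent to $\ex{X}{F}$. Goldberg and
Manolios~\cite{gm13} solve this problem by adding implied clauses until
all clauses with quantified variables can be proved redundant. Their
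proofs consist of \textbf{D-sequents}, each asserting redundancy of one
clause in a subspace. In~\cite{g18}, Goldberg equipped D-sequents with
order constraints so that they can be stored and used again. He called
this \textbf{structural learning}. A solver based on it is evaluated
in~\cite{g19}.

These papers leave open what structural learning can achieve. Does it
give anything that one cannot get by learning implied clauses? Can its
proofs be converted into the usual certificates of QBF solving, such as
QRAT proofs and Skolem functions~\cite{hsb14}? One might expect a modest
gain. The rules only detect satisfied, subsumed and blocked clauses and
combine the results, and each rule by itself is easy to certify.

We show that the gain is exponential and we characterize it. Our
starting point is that a D-sequent can be read as a procedure that
repairs a falsified clause. Re-using the D-sequent amounts to calling
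this procedure from several places. So a short derivation may describe
an exponentially long repair. The order constraints let this repair
carry an invariant. As a result, D-sequents can perform an
\emph{induction with exponentially many steps}.

The closest earlier result is due to Ko{\l}odziejczyk and
Thapen~\cite{kt24}. They proved that the linear dominance system of
VeriPB is equivalent, for refuting CNF formulas, to the calculus $G_1$
of~\cite{kp90}. Implicit resolution has the same strength~\cite{pt26}.
Our simulation of $G_1$ follows the route of~\cite{kt24} through
Polynomial Local Search (PLS). Witnessing $G_1$-proofs is known to be
PLS-complete~\cite{cm05}. In the dominance rule, however, an order on
assignments and induction over it are built in. No rule for D-sequents
mentions such an order. The induction comes from re-use alone. Besides,
we obtain an \emph{unconditional} separation when few new variables are
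allowed. For comparison, in refutations with deletion and no new
variables, strengthening blocked clauses to RAT or to substitution
redundancy gives only a polynomial gain~\cite{bt21,chi26}. Our lower
bound combines the switching lemma~\cite{has86} with Razborov's hardness
condensation~\cite{raz16}, which was applied to proof depth
in~\cite{fpr22}.

We make four contributions. First, after fixing the calculus and a
general model of reasoning without re-use
(Sections~\ref{s:der} and~\ref{s:flat}), we implement induction by
D-sequents (Section~\ref{s:ind}). Second, we prove the exponential
separation (Section~\ref{s:sep}). Third, we show that witnessing the
derivations is PLS-complete (Section~\ref{s:pls}). Fourth, we show that,
with arbitrary clause additions, re-use is exactly the step from $G_1^*$
to $G_1$ (Section~\ref{s:g1}). All results concern the size of proofs.
We do not claim that a particular solver finds the short ones.

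\section{Basic Definitions}
A formula is a set of non-tautological clauses unless stated otherwise.
The sets $X$ and $Y$ contain the quantified and the free variables. An
\textbf{$X$-clause} is a clause with a variable of $X$. We identify an
assignment $q$ with the conjunction of the literals it makes true, and
write $C_q$ for clause $C$ restricted by $q$. A \textbf{point} is a full
assignment. We write $\ol C$ for the assignment falsifying $C$ and
$[q]C$ for the clause $\ol q\vee C$.

\begin{definition}
Two clauses are \textbf{resolvable} on $v$ if $v$ is the only variable
that they contain with opposite signs. A clause containing $v$ is
\textbf{blocked} at $v$ in $F$ if no clause of $F$ is resolvable with it
on $v$~\cite{kul99}. Formula $\ex XF$ is \textbf{valid} if it is true
for all values of $Y$.
\end{definition}

Our circuits have the usual gates of fan-in at most two. They may also
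have \textbf{lookup gates}. Such a gate has $h$ address inputs and a
list of $2^h$ variables of $Y$, and it outputs the addressed variable.
Its output $w$ is defined by the clauses $[a](\ol w\vee y_a)$ and
$[a](w\vee\ol y_a)$, for all addresses $a$. The size of a circuit
includes the lists. Note that the defining clauses of any gate with a
fresh output $w$ can be added one by one as clauses blocked at $w$.

An \textbf{ER proof} (extended resolution) of a statement about circuits
derives its conclusion from its hypotheses and the defining clauses. It
uses resolution, definitions of new gates, and weakening by variables
already introduced.

\section{Safe Derivations Of D-sequents}\label{s:der}
A D-sequent for $\ex XF$ is a record $\ds qHC$, where $C\in F$ is an
$X$-clause, $q$ is an assignment (the \textbf{conditional}) and
$H\subseteq F\setminus\{C\}$ (the \textbf{order constraint}). We read it
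as follows. Any point satisfying $q$ and $H$ can be made to satisfy $C$
by changing variables of $X$, without losing any satisfied clause of
$F$. A derived D-sequent $S$ has a \textbf{footprint} $V(S)$. It
consists of the variables at which rule R3 below is applied in the
derivation of $S$.

\begin{definition}
Let $S_i=(\ds{q_i}{H_i}{C_i})$, $i=1,\dots,k$, have distinct clauses and
compatible conditionals. The list $S_1,\dots,S_k$ is \textbf{safe} if,
for all $i<j$, a) $C_j\notin H_i$ and b) $q_j$ assigns no variable of
$V(S_i)$.
\end{definition}

Condition a) is the consistency of~\cite{g18}, with the order reversed.
Condition b) is an additional restriction. It keeps one repair from
leaving the subspace needed by a later one.

\begin{definition}
A \textbf{safe derivation} is a sequence of D-sequents obtained by the
following rules.
\begin{description}
\item[R1.] Derive $\ds\ell\emptyset C$ for a literal $\ell\in C$.
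\item[R2.] Derive $\ds q{\{B\}}C$ if $q$ satisfies neither $B$ nor $C$,
$C_q$ is an $X$-clause and $B_q\subseteq C_q$.
\item[R3.] Let $v\in X$ occur in $C$. Let $C_1,\dots,C_k$, $k\ge0$, be
all the clauses of $F$ resolvable with $C$ on $v$. From a safe list
$\ds{q_i}{H_i}{C_i}$, where no $q_i$ assigns $v$ and no $H_i$ contains
$C$, derive $\ds{\bigcup q_i}{\bigcup H_i}C$.
\item[R4.] From $\ds{q_1\wedge v}{H_1}C$ and
$\ds{q_2\wedge\ol v}{H_2}C$, where $q_1,q_2$ are compatible, derive
$\ds{q_1\cup q_2}{H_1\cup H_2}C$.
\item[R5.] From a safe list $\ds{q_1}{H_1}{C_1}$, $\ds{q_2}{H_2}{C_2}$
with $C_1\in H_2$, derive
$\ds{q_1\cup q_2}{H_1\cup(H_2\setminus\{C_1\})}{C_2}$.
\end{description}
\end{definition}

R1--R3 are the three atomic kinds of~\cite{g18}, R4 is its join, and R5
is its transformation for relaxing order constraints. Since we only
restrict these rules, the derivations we build are also derivations in
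the sense of~\cite{g18}. We do not use the rule of~\cite{g18} that
carries a D-sequent over to a larger formula.

\begin{definition}
A \textbf{D-proof} turns $F$ into a formula $F^*$ without $X$-clauses by
steps of two kinds. One adds a resolvent. The other removes clauses
$C_1,\dots,C_k$, given a safe derivation, for the current formula, of a
safe list $\ds\emptyset{H_i}{C_i}$. The proof is \textbf{without re-use}
if each line of each derivation is used at most once, as a premise or in
the final list. An \textbf{extended} D-proof may add any $X$-clauses,
also with new quantified variables, and must end with the empty formula.
\end{definition}

\begin{proposition}\label{p:sound}
If a D-proof turns $F$ into $F^*$, then $F^*\equiv\ex XF$. If $\ex XF$
has an extended D-proof, it is valid.
\end{proposition}

All propositions are proved in the appendix.

\section{Elimination Without Re-use}\label{s:flat}
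In this section, we define the model for our lower bounds. It may use
any clauses, and it gets all implications between formulas for free.

\begin{definition}
Let $X'\supseteq X$ be disjoint from $Y$. A \textbf{flat program} from
formula $A$ to formula $B$ is a directed acyclic graph with a source and
a sink. Each node $a$ is labeled with a formula $A_a(X',Y)$. Each node
but the sink has one of two instructions. A \emph{test} selects a
successor by the value of a variable. An \emph{update} simultaneously
assigns constants or values of literals to variables of $X'$ and has one
successor. We require that
\begin{itemize}
\item $A$ implies the label of the source, and the label of the sink
implies $B$;
\item executing node $a$ at a point satisfying $A_a$ leads to a node
$a'$ and a point satisfying $A_{a'}$.
\end{itemize}
The \textbf{size} is $|X'|$ plus the number of nodes plus the number of
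clauses in all labels. A \textbf{flat certificate} for $\ex XF$ is a
flat program from the empty formula to $F$. The variables of
$X'\setminus X$ are its \textbf{new variables}.
\end{definition}

\begin{proposition}\label{p:flat}
Suppose $F$ is reduced to the empty formula in one of the ways below.
Then $\ex XF$ has a flat certificate with the same variables, of size
polynomial in that of the reduction.
\begin{enumerate}
\item[a)] A D-proof, possibly extended, without re-use.
\item[b)] A sequence of arbitrary clause additions and of deletions.
Clause $C$ may be deleted from $W$ if $(W\setminus\{C\})\wedge\ol C$
implies $W|_\omega$, for some substitution $\omega$ of constants or
literals for quantified variables.
\item[c)] A branching run in the empty subspace. A run in subspace $q$
is a sequence of moves. A move adds a clause, or deletes a clause that
in subspace $q$ is implied by the others or is blocked at an unassigned
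quantified variable. Or it makes runs in subspaces $q\wedge v$ and
$q\wedge\ol v$ and takes the union of the two resulting formulas.
\end{enumerate}
\end{proposition}

\begin{remark}
Item b) covers Davis--Putnam elimination, deletion of blocked clauses
and of clauses with the (Q)RAT property on a literal of
$X$~\cite{hsb14}, and substitution redundancy~\cite{bt21}. A SAT oracle
may replace unit propagation in all of them. Item c) is the branching
scheme behind the algorithm DCDS~\cite{gm13}. DCDS also passes some
D-sequents from one branch to the next. This is a limited form of
re-use, and we make no claim about it.
\end{remark}

\section{Induction By Re-using D-sequents}\label{s:ind}
\subsection{A formula that counts}\label{ss:count}
\begin{definition}
A \textbf{script} with a given set of \textbf{writable} variables is a
sequence of formulas. Each is obtained from the previous one by deleting
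some clauses (possibly none), by adding a resolvent or a weakening, or
by adding a clause blocked at a writable variable.
\end{definition}

We call a safe derivation of $\ds\emptyset\emptyset C$ for all $C\in M$
a \textbf{full derivation} for $\ex XM$. It is a D-proof of validity
that has a single step and adds no clause.

\begin{proposition}\label{p:count}
Let $\Phi(T,Z,Y)$ be a formula, where $T=\{t_1,\dots,t_m\}$. Suppose we
are given the following scripts over $T\cup Z\cup Y$, of length at most
$L$.
\begin{itemize}
\item For $j\le m$, script $j$ leads from
$\Phi\wedge\ol t_j\wedge t_1\wedge\dots\wedge t_{j-1}$ to
$\Phi\wedge t_j$. Its writable variables are $Z\cup\{t_1,\dots,t_j\}$.
\item Script $m+1$ leads from the empty formula to $\Phi$. Its writable
variables are $Z\cup T$.
\end{itemize}
Then one can build in polynomial time a formula $M(X,Y)$ with
$T\cup Z\subseteq X$ and $|X|=|Z|+O(m+\log L)$, a full derivation for
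$\ex XM$, and a derivation of $\Phi\wedge t_1\wedge\dots\wedge t_m$ from
$M$ by resolution and weakening.
\end{proposition}

Let us describe $M$. Repeat the first formula of every script at least
once, so that all scripts have the same length $L=2^c-1\ge3$. Write
script $j$ as $G_{j,1},\dots,G_{j,L}$. There are two groups of
\textbf{control variables}.

Variables $b_1,\dots,b_{m+1}$ select a script. Assignment $\beta_j$ sets
$b_j$ to 1 and the others to 0, and $\beta_0$ sets all of them to 0.
Another $c$ variables select a position in the script. Let
$\sigma_0,\dots,\sigma_L$ list all assignments to them in a cyclic Gray
code. Let $e_k$ consist of the $c-1$ literals common to $\sigma_{k-1}$
and $\sigma_k$, with indices modulo $L+1$. So $\sigma_k$ satisfies $e_k$
and $e_{k+1}$ and no other $e_i$.

The clauses below are called \textbf{commands}. Each has a
\textbf{pivot} variable. Here $1\le j\le m+1$ and $1\le k\le L$. Command
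$\cm{write}(j,k)$ exists if $G_{j,k}$ is obtained by adding a blocked
clause $B$. Command $\cm{enter}(j)$ exists if $j\le m$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{command}&\text{clause}&\text{pivot}\\\hline
\cm{write}(j,k)&[\beta_je_k]B&\text{the variable at which $B$ is blocked}\\
\cm{close}&\neg(\beta_0\sigma_L)&\text{the position variable missing from }e_0\\
\cm{exit}(j)&\neg(\beta_j\sigma_L)&b_j\\
\cm{step}(j,k)&\neg(\beta_j\sigma_{k-1})&\text{the position variable missing from }e_k\\
\cm{enter}(j)&t_j\vee b_j\vee\dots\vee b_{m+1}&b_j
\end{array}
\]
The commands are ordered. All writes come first, then $\cm{close}$.
Then, for $j=1,\dots,m+1$ in turn, come
$\cm{exit}(j),\cm{step}(j,L),\dots,\cm{step}(j,1),\cm{enter}(j)$.
The following clauses are called \textbf{invariants}.
\begin{enumerate}
\item[(I1)] $\ol b_i\vee\ol b_j$ for $i\ne j$, and $[\beta_0]\ell$ for
each literal $\ell$ of $e_0$.
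\item[(I2)] $[e_0]D$ for $D\in\Phi$.
\item[(I3)] $[\beta_je_k]D$ for $D\in G_{j,k}$, unless this clause is
$\cm{write}(j,k)$.
\item[(I4)] $[\beta_j\sigma_k]B$ for each command
$\cm{write}(j,k)=[\beta_je_k]B$.
\end{enumerate}
Finally, let $s$ be one more quantified variable and let
$\rho=\beta_{m+1}\sigma_1$. Then
\[
M=\{\ol s\vee D: D\text{ is a command or an invariant}\}
\cup\{s\vee\ell:\ell\in\rho\}\cup\{s\}.
\]

\begin{remark}
To repair $\cm{enter}(j)$, one runs script $j$ and then repairs
$\cm{enter}(1)$, \dots, $\cm{enter}(j-1)$. So the repair of $M$ may run
$2^m$ scripts. The derivation stays short because the D-sequent of each
command is stored and re-used.
\end{remark}

\subsection{Induction for circuits}
From now on, tuples of bits also denote numbers, with $t_1$ the lowest
bit of $T$. All circuits may depend on $Y$.

\begin{proposition}\label{p:ind}
Let $U_0$, $N(U)$ and $\Psi(T,U)$ be circuits. Suppose we are given ER
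proofs, of total size $p$ and with $\nu$ variables outside $Y$, of
\[
\Psi(0,U_0)\qquad\text{and}\qquad
\Psi(T,U)\wedge(T\ne2^m-1)\Rightarrow\Psi(T+1,N(U)).
\]
Then one can build in polynomial time a formula $M(X,Y)$ with
$|X|=O(\nu+\log p)$ and a full derivation for $\ex XM$. One can also
derive from $M$, by resolution and weakening, the defining clauses of
$\Psi(T,U)$, its output, and $T=2^m-1$.
\end{proposition}

\begin{definition}
Let $J$ map $m$-bit numbers to $m$-bit numbers. A number $u$ is a
\textbf{solution} for $J$ if a) $u=0$ or $J(u)>u$, and b)
$J(J(u))\le J(u)$.
\end{definition}

\begin{proposition}\label{p:iter}
Let $J(U)$ be a circuit of size $p$ with $\gamma$ gates, $m$ inputs $U$
and $m$ outputs. One can build in polynomial time a formula $M_J(X,Y)$
with $U\subseteq X$ and $|X|\le O(\gamma+\log p)+m^{O(1)}$, and a full
derivation for $\ex X{M_J}$. At every point satisfying $M_J$, the value
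of $U$ is a solution for $J$.
\end{proposition}

\section{Exponential Speed-up}\label{s:sep}
In this section, we state our main result. Let $Q=2^h$,
$d=\lfloor Q^\delta\rfloor$ and $m=dh$, where $\delta>0$ is a small
constant. View an $m$-bit number $u$ as a polynomial $P_u$ of degree
less than $d$ over the field $\mathbb F_Q$. Take $n=Q^2m$ free variables
$y_{a,b,i}$, where $a,b\in\mathbb F_Q$ and $1\le i\le m$. Define the
$i$-th bit of $J(u)$ by
\begin{equation}\label{e:J}
J(u)_i=\bigoplus_{a\in\mathbb F_Q}y_{a,P_u(a),i}.
\end{equation}
Two different parities of this kind share fewer than $d$ variables. This
is the design of Nisan and Wigderson~\cite{nw94}. With lookups, $J$ has
a circuit of size $Q^{O(1)}$ that has $Q\,m^{O(1)}$ gates. So we can fix
$\delta<1/7$ such that $M_J$ satisfies $|X|+\sqrt n\le Q^{3/2}$ for all
large $Q$.

\begin{proposition}\label{p:sep}
There is $\varepsilon>0$ such that the following holds for all large
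$Q$. Formula $\ex X{M_J}$ has size $n^{O(1)}$ and a full derivation of
size $n^{O(1)}$. Every flat certificate for it with at most $\sqrt n$
new variables has size at least $2^{n^\varepsilon}$.
\end{proposition}

So every method of Proposition~\ref{p:flat} that uses at most $\sqrt n$
new variables needs size $2^{n^{\Omega(1)}}$ on this formula. In
particular, for these methods no amount of learning of implied clauses
replaces structural learning.

\begin{remark}
Formula $M_J\setminus\{s\}$ is satisfied by $\ol s\wedge\rho$. Thus the
whole difficulty is to prove one unit clause redundant. This is an
instance of partial QE~\cite{g19}.
\end{remark}

\section{Structural Learning And Local Search}\label{s:pls}
A problem is in PLS~\cite{jpy88} if it reduces to finding a local
optimum when feasibility, cost, an initial solution and an improving
move are computable in polynomial time. Let \textsc{Witness} be the
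following problem. Given a D-proof turning $F$ into $F^*$ and an
assignment $y$ to $Y$ satisfying $F^*$, find $x$ such that $(x,y)$
satisfies $F$.

\begin{proposition}\label{p:pls}
\textsc{Witness} is PLS-complete. It is PLS-hard already for full
derivations.
\end{proposition}

A \textbf{Skolem circuit} for a valid formula $\ex XF$ maps every $y$ to
such an $x$. The next proposition shows what happens when the limit on
new variables is dropped.

\begin{proposition}\label{p:skol}
The following statements are equivalent.
\begin{enumerate}
\item[a)] Every problem in PLS is solved by circuits of polynomial size.
\item[b)] Every valid formula with a D-proof of size $p$ has a Skolem
circuit of size $p^{O(1)}$.
\item[c)] Every valid formula with a D-proof of size $p$ has a flat
certificate of size $p^{O(1)}$, with no limit on new variables.
\end{enumerate}
\end{proposition}

Hence, unless a) holds, no proof format that yields polynomial-size
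Skolem circuits can certify structural learning with polynomial
overhead. This applies to QRAT satisfaction proofs~\cite{hsb14}.

\section{The Exact Strength Of Re-use}\label{s:g1}
The calculus $G_1$~\cite{kp90} is the sequent calculus for quantified
Boolean formulas, restricted to formulas of the form $\exists Z\,\phi$.
Here $\phi$ is any quantifier-free Boolean formula and $Z$ may be empty.
The calculus $G_1^*$ is its tree-like version.

\begin{proposition}\label{p:g1}
For valid formulas $\ex XF$, extended D-proofs and $G_1$-proofs can be
translated into each other in polynomial time. The same holds for
extended D-proofs without re-use and $G_1^*$-proofs.
\end{proposition}

\appendix
\section*{Appendix}
Below we prove the propositions section by section. Each lemma is placed
before its first use.

\section*{Propositions of Section~\ref{s:der}: Safe Derivations Of D-sequents}
\begin{lemma}\label{l:unfold}
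Let $S=(\ds qHC)$ be safely derived for $\ex XF$. Let
$H\subseteq W\subseteq F$, and let $r$ be a set of literals with no
variable in $V(S)$. Then there is a flat program $P(S,W,r)$ from
$W\wedge q\wedge r$ to $W\wedge C\wedge r$. It has no new variables. It
consists of polynomially many nodes and one program for each premise of
$S$.
\end{lemma}
\begin{proof}
We use induction on the derivation. First consider a safe list
$S_1,\dots,S_k$ for which the lemma holds and whose footprints avoid
$r$. Suppose that $H_i\subseteq W_i$ for all $i$, where
$W_1\subseteq F$ and $W_{i+1}=W_i\cup\{C_i\}$. By condition b) of
safety, the programs $P(S_i,W_i,r\cup q_{i+1}\cup\dots\cup q_k)$ exist.
Their concatenation is a program
\begin{equation}\label{e:list}
\text{from }W_1\wedge q_1\wedge\dots\wedge q_k\wedge r
\quad\text{to }W_1\wedge C_1\wedge\dots\wedge C_k\wedge r.
\end{equation}

For R1 and R2, $W\wedge q$ implies $C$, so one node suffices. For R4,
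test $v$ and run the program of the matching premise. For R5,
use~(\ref{e:list}) with $W_1=W$.

For R3, test the literals of $C$ one by one, recording the false ones in
the labels. If one is true, go to the sink. Otherwise, set $v$ so as to
satisfy $C$. This preserves $q$ and $r$. Suppose a clause of $W$ loses a
true literal and is not among $C_1,\dots,C_k$. Then it contains the
negation of another literal of $C$, so it stays true. Hence the point
now satisfies $W_1=(W\setminus\{C_1,\dots,C_k\})\cup\{C\}$. The set
$H_i\subseteq W$ contains none of $C_i,\dots,C_k$. So
$H_i\subseteq W_i$, and~(\ref{e:list}) completes the program. \qed
\end{proof}

\pf{p:sound}
Let a step remove $C_1,\dots,C_k$ from the current formula $G$.
Then~(\ref{e:list}), with $W_1=G\setminus\{C_1,\dots,C_k\}$ and
$r=\emptyset$, is a program from the new formula to $G$. After an
addition, the new formula implies the old one. Concatenating these
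programs in reverse order gives a flat program from $F^*$ to $F$. It
never changes $Y$, so $F^*$ implies $\ex XF$. If the proof is not
extended, all its formulas are implied by $F$. This gives the converse.
\qed

\section*{Propositions of Section~\ref{s:flat}: Elimination Without Re-use}
\pf{p:flat}
a) Take the program just constructed. Without re-use, each line of a
derivation contributes to it at most once. Each label consists of
clauses of the current formula and of literals.

b) To undo the deletion of $C$, test the literals of $C$. If all are
false, apply $\omega$ as an update. Concatenate these programs in
reverse order.

c) A run in subspace $q$ that turns $W$ into $W'$ yields a program from
$W'\wedge q$ to $W\wedge q$. Indeed, deletions are undone as in b),
without changing a variable of $q$. For a branching move, test $v$ and
use the program of the corresponding run. This is correct because the
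union of the two resulting formulas implies each of them. \qed

\section*{Propositions of Section~\ref{s:ind}: Induction By Re-using D-sequents}
We say that $G$ \textbf{yields} a clause $D$ if we have a resolution
refutation of $G\wedge\ol D$. The next two lemmas take time polynomial
in the size of $F$ and of these refutations.

\begin{lemma}\label{l:imp}
Let $C\in F$ be an $X$-clause and $W\subseteq F\setminus\{C\}$. If
$W\wedge q$ yields $C$, then some $\ds{q'}HC$ with $q'\subseteq q$,
$H\subseteq W$ and empty footprint can be derived.
\end{lemma}
\begin{proof}
If $q$ satisfies $C$, use R1. Otherwise, restrict the refutation by
$\ol C$ and omit the resolutions with unit clauses of $q$. This gives a
derivation of a clause falsified by $q$ from the restriction of $W$ by
$\ol C$. For each clause $E$ of it, derive a D-sequent for $C$ with
conditional $\ol E$. If $E$ is the restriction of $B\in W$, then
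$B_{\ol E}\subseteq C=C_{\ol E}$, so R2 applies. A resolution step
becomes R4. \qed
\end{proof}

\begin{lemma}\label{l:block}
Let $C\in F$ contain $v\in X$ and let $W\subseteq F\setminus\{C\}$. Let
$W^-$ consist of the clauses of $W$ without the variable $v$. Suppose a
safe list of D-sequents with empty conditionals and order constraints
inside $W$ is stored. Let $q$ be an assignment that does not assign $v$,
such that
\begin{enumerate}
\item[(i)] $W\wedge\ol C$ yields every literal of $q$;
\item[(ii)] every clause resolvable with $C$ on $v$ has a stored
D-sequent or is yielded by $W^-\wedge q$.
\end{enumerate}
Then some $\ds\emptyset HC$ with $H\subseteq W$ can be derived from the
stored D-sequents.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:imp} to the resolvable clauses that have no stored
D-sequent. List the results first. Then list the stored D-sequents of
the remaining resolvable clauses, in their order. The first group has
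empty footprints and order constraints without $v$. The second has empty
conditionals. So the list is safe, and R3 gives $\ds{q'}{H'}C$ with
$q'\subseteq q$ and $H'\subseteq W$.

Let $\ell\in q'$. By (i), $W\wedge\ol\ell$ yields $C$.
Lemma~\ref{l:imp} gives a D-sequent for $C$ with conditional $\emptyset$
or $\ol\ell$. In the first case we are done. In the second, R4 removes
$\ell$ from $q'$. Repeat until $q'$ is empty. \qed
\end{proof}

\pf{p:count}
We use the formula $M$ of Subsection~\ref{ss:count}. The bound on $|X|$
is clear. Let $I$ be the set of invariants. We suppress the literal
$\ol s$ in commands and invariants. This is harmless, since negating any
of these clauses sets $s=1$. Also, a clause containing the literal $s$
is not resolvable with a command on its pivot.

\smallskip\noindent\emph{Part 1: commands.}
We process the commands in their order. For a command $C$, let $W$
consist of $I$ and the earlier commands. We derive and store
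$\ds\emptyset HC$ with $H\subseteq W$, by Lemma~\ref{l:block} with $v$
the pivot of $C$. The stored list then remains safe. We only need to
specify $q$ and check (i) and (ii).

Let $C=\cm{write}(j,k)=[\beta_je_k]B$, so $k\ge3$. From $\ol C$ and (I4)
we get $q=\beta_j\sigma_{k-1}$. This assignment satisfies (I2). Consider
a clause that has a variable of $T\cup Z$ and is not satisfied by $q$.
It is either $\cm{enter}(i)$ with $i>j$, or a clause of
$G_{j,k-1}\cup\{B\}$ extended by control literals. In the first case it
lacks the pivot, since $t_i$ is not writable in script $j$. In the
second case it is not resolvable with $C$ on the pivot, since $B$ is
blocked. So (ii) holds.

For the other commands, the pivot is a control variable, and $q$ will
assign all other control variables. Together with the value of the pivot
that satisfies $C$, this gives a \emph{new state} of the control
variables. If the new state satisfies a clause resolvable with $C$, then
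$q$ satisfies it too. Call a clause \emph{open} if it contains the pivot
and is not satisfied by the new state. It suffices to check (ii) for
open clauses. All new states below satisfy (I1).
\begin{itemize}
\item $C=\cm{close}$. From $\ol C$ we get $q=\beta_0e_0$. The new state
is $\beta_0\sigma_0$. It leaves only (I2) and the commands
$\cm{enter}(i)$ unsatisfied. They lack the pivot, so no clause is open.

\item $C=\cm{exit}(j)$. From $\ol C$ we get $\beta_j\sigma_L$. If
$j\le m$, the clause $[\beta_je_L]t_j\in W$ also gives $t_j$. Let $q$
consist of these literals except $b_j$. The new state is
$\beta_0\sigma_L$. The open clauses are $\cm{close}$ and $\cm{enter}(i)$
for $i\le j$. Command $\cm{enter}(j)$, if it exists, is satisfied by
$t_j$. The others are earlier commands.

\item $C=\cm{step}(j,k)$. From $\ol C$ we get $q=\beta_je_k$. The new
state is $\beta_j\sigma_k$. If $k<L$, the open commands are
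$\cm{step}(j,k+1)$ and possibly $\cm{write}(j,k+1)$. If $k=L$, the only
one is $\cm{exit}(j)$. All of them are earlier. The open invariants are
(I4) for $(j,k)$, (I3) for $(j,k+1)$ if $k<L$, and (I2) if $k=L$.
Without its control literals, each of these is a clause of $G_{j,k}$, or
a resolvent or weakening of such clauses. For every $D\in G_{j,k}$, the
clause $[\beta_je_k]D$ is an invariant or a write, and it lacks the
pivot. So it lies in $W^-$. Hence $W^-\wedge q$ yields all open
invariants.

\item $C=\cm{enter}(j)$. From $\ol C$ we get $\ol t_j$, and $\ol b_i$
for $i\ge j$. Suppose $b_i=1$ for some $i<j$. Then (I1) gives $\beta_i$.
The $L+1$ earlier commands $\cm{step}(i,\cdot)$ and $\cm{exit}(i)$ then
exclude all $L+1$ positions, which is refuted in $L$ resolutions. So we
get $\beta_0$. Now (I1) and $\cm{close}$ give $\sigma_0$, and
$\cm{enter}(i)$ gives $t_i$ for $i<j$. Let $q$ consist of all these
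literals except $\ol b_j$. The new state is $\beta_j\sigma_0$. The open
clauses are the earlier command $\cm{step}(j,1)$ and (I3) for $(j,1)$.
Recall that
$G_{j,1}=\Phi\wedge\ol t_j\wedge t_1\wedge\dots\wedge t_{j-1}$. So the
latter clauses are yielded by $q$ and (I2), and (I2) lies in $W^-$.
\end{itemize}

\noindent\emph{Part 2: removing the order constraints.}
Go through the commands in order again and use R5 to remove earlier
commands from the order constraints. This is safe because all
conditionals are empty. Now every command has a D-sequent
$\ds\emptyset HC$ with $H\subseteq I$.

A clause $s\vee\ell$ is blocked at the variable of $\ell$, since every
clause containing $\ol\ell$ contains $\ol s$. So R3 gives
$\ds\emptyset\emptyset{s\vee\ell}$.

Next, $\rho=\beta_{m+1}\sigma_1$ satisfies every invariant. Indeed,
$\sigma_1$ satisfies only $e_1$ and $e_2$, and $G_{m+1,1}$ and
$G_{m+1,2}$ are empty. So R1 gives each invariant a D-sequent whose
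conditional is a literal of $\rho$. These D-sequents, followed by those
of the commands, form a safe list. Rule R3 at $s$ gives $\ds qHs$ with
$q\subseteq\rho$ and $H\subseteq I$. Empty $H$ by R5, using the same R1
D-sequents. Empty $q$ by R4, using the R2 D-sequents
$\ds{\ol\ell}{\{s\vee\ell\}}s$. Remove the clauses $s\vee\ell$ from the
order constraint by R5. We obtain $\ds\emptyset\emptyset s$.

Now every clause containing the literal $s$ has a D-sequent with empty
conditional and empty order constraint. So R3 at $s$ gives one to every
clause containing $\ol s$. The derivation is full and has polynomial
size.

\smallskip\noindent\emph{Part 3: consequences of $M$.}
Formula $M$ contains $s$. The argument used for $\cm{enter}(j)$, applied
to all $i\le m+1$, derives $\beta_0$, $\sigma_0$ and $t_1,\dots,t_m$.
Then (I2) gives $\Phi$. \qed

\pf{p:ind}
Let $\Phi$ consist of the defining clauses of $\Psi(T,U)$ and the unit
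clause asserting its output. We supply the scripts for
Proposition~\ref{p:count}. Script $m+1$ defines $T=0$, $U=U_0$ and the
gates of $\Psi$. It follows the first ER proof and deletes everything
but $\Phi$.

Script $j\le m$ defines fresh tuples $T'=T+1$ and $U'=N(U)$, and a
primed copy of $\Psi$ on them. Since $\ol t_j$ is present, the second ER
proof gives the primed copy $\Phi'$ of $\Phi$. In the incrementer, the
carry into position $j$ is 1 and all later carries are 0. So resolution
gives $t'_j$, and $t'_i\leftrightarrow t_i$ for $i>j$. Delete everything
except these clauses and $\Phi'$.

Now $t_1,\dots,t_j$, the variables of $U$ and the unprimed gates of
$\Psi$ no longer occur. For each such variable $z$, add
$z\leftrightarrow z'$ as two blocked clauses. Derive $\Phi\wedge t_j$ by
resolving the primed literals away, and delete the rest. No $t_i$ with
$i>j$ was written. All scripts share the same $O(\nu)$ variables outside
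$Y$ and have length $p^{O(1)}$. \qed

\pf{p:iter}
Write $v=J(u)$ and $w=J(v)$. Let $U_0=0$. Let $N(u)=v$ if $w>v$, and
$N(u)=u$ otherwise. Put
\[
\Psi(t,u)=(u=0\vee v>u)\wedge(u\ge t\vee w\le v).
\]
Clearly $\Psi(0,0)$ holds. Assume $\Psi(t,u)$ and $t\ne2^m-1$. If
$w\le v$, then $N(u)=u$ and $\Psi(t+1,u)$ holds. If $w>v$, then
$u\ge t$. Also $v>u$, because $u=v=0$ would give $w=v$. So $v\ge t+1$
and $J(v)>v$, which gives $\Psi(t+1,v)$.

This argument involves a constant number of copies of $J$. It uses only
that copies with equal inputs have equal outputs. For two copies, define
a variable $z$ expressing equality of their inputs, using $O(m)$ gates.
Then derive $z\Rightarrow(g\leftrightarrow g')$ for corresponding gates
$g,g'$ in topological order. For a lookup gate, treat each address
separately and resolve over the addresses. This takes $p^{O(1)}$
resolutions and no further variables.

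The rest of the argument concerns comparison and incrementing of a
constant number of $m$-bit numbers. It does not depend on $J$ and has a
standard ER proof of size $m^{O(1)}$. So Proposition~\ref{p:ind} applies
with $\nu=O(\gamma)+m^{O(1)}$.

Finally, let $\Psi(2^m-1,u)$ hold. The first conjunct excludes
$u=2^m-1$. Hence $w\le v$, and $u$ is a solution. \qed

\section*{Propositions of Section~\ref{s:sep}: Exponential Speed-up}
A \emph{$p$-random restriction} leaves each variable unassigned with
probability $p$ and otherwise gives it a uniform value, independently.
We use the switching lemma in the following
form~\cite{has86},~\cite[Chap.~4]{od14}. After a $p$-random restriction,
a CNF formula with clauses of at most $w$ literals needs decision tree
depth at least $\tau$ with probability at most $(5pw)^\tau$.

\pf{p:sep}
The upper bounds follow from Proposition~\ref{p:iter}. Assume there is a
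flat certificate of size at most $2^d$ with $k=|X'|\le Q^{3/2}$. We
derive a contradiction for large $Q$. This suffices, since
$d=n^{\Omega(1)}$.

\smallskip\noindent\emph{Step 1: simplifying the labels.}
Apply a $1/2$-random restriction to $Y$. A clause with more than $4d$
literals of $Y$ remains unsatisfied with probability at most
$(3/4)^{4d}$. The labels have at most $2^d$ clauses in total. So all
such clauses are satisfied with probability $1-o(1)$.

Next apply a $1/(40d)$-random restriction to the remaining variables of
$Y$, and let $\tau=k+d+2$. There are at most $2^{d+k}$ formulas
$A_a(x,Y)$, where $a$ is a node and $x$ is a full assignment to $X'$. By
the switching lemma, with probability at least $3/4$ all of them get
decision trees of depth at most $\tau$.

Let $\Gamma(u,i)$ be the set of variables of parity~(\ref{e:J}) left
unassigned by both restrictions. Its expected size is $Q/(80d)$. Put
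$\Delta=Q/(160d)$. By the Chernoff bound, some $\Gamma(u,i)$ has fewer
than $\Delta$ elements with probability at most
$m2^m\exp(-Q/(640d))=o(1)$.

Fix restrictions for which all three good events occur. From now on,
assignments and their completions refer to the unassigned variables of
$Y$. Different sets $\Gamma(u,i)$ share fewer than $d$ variables.

\smallskip\noindent\emph{Step 2: a search with small memory.}
We walk through the certificate, asking for values of variables. We keep
a node $a$, a full assignment $x$ to $X'$, and an assignment $\alpha$ to
at most $\tau$ variables. Every completion of $\alpha$ satisfies
$A_a(x,Y)$. We start at the source, with any $x$ and empty $\alpha$.

At node $a$, ask for the at most $k$ variables of $Y$ that its
instruction reads. This determines the next node $a'$ and the next
assignment $x'$. Then follow the decision tree of $A_{a'}(x',Y)$. Every
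answer is added to $\alpha$, and variables already in $\alpha$ are not
asked for. Every completion of $\alpha$ still satisfies $A_a(x,Y)$, and
hence $A_{a'}(x',Y)$. So the leaf reached has value 1. Keep in $\alpha$
only the path to this leaf.

This works for arbitrary answers, even if a forgotten variable later
gets a different value. The assignment $\alpha$ never has more than
$K=2\tau+k=O(Q^{3/2})$ variables. After at most $2^dK$ questions we
reach the sink. There, the value $u^*$ of $U$ in $x$ is a solution for
$J$ under \emph{every} completion of $\alpha$.

\smallskip\noindent\emph{Step 3: few parities are constrained.}
Call a pair $(u,i)$ \emph{heavy} if $\alpha$ assigns at least $\Delta/2$
variables of $\Gamma(u,i)$. Let
$\kappa=\lfloor4K/\Delta\rfloor+1=O(d\sqrt Q)$. Since $d\le Q^{1/7}$,
for large $Q$ we have
\begin{equation}\label{e:par}
(\kappa+2m)\,d<\Delta/2 .
\end{equation}
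Any $\kappa$ heavy pairs would involve at least
$\kappa\Delta/2-\kappa^2d/2\ge\kappa\Delta/4>K$ assigned variables. So
there are always fewer than $\kappa$ heavy pairs.

Let $E$ be a set of at most $\kappa+2m$ pairs. By~(\ref{e:par}), each
non-heavy pair of $E$ has a variable that is not assigned by $\alpha$
and belongs to no other pair of $E$. Flipping such variables gives the
following fact.
\begin{quote}
$(*)$ Any completion of $\alpha$ can be changed into a completion in
which the non-heavy parities of $E$ take prescribed values and the heavy
parities of $E$ keep their values.
\end{quote}

\noindent\emph{Step 4: choosing the answers.}
We fill in a table $J^*$ on demand. One number with an undefined entry
is the \emph{head}. Initially it is 0. Suppose an undefined entry
$J^*(u)$ is needed. If $u$ is not the head, put $J^*(u)=0$. If $u$ is
the head, let $J^*(u)$ be the least other number with an undefined
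entry, and make this number the head. This is possible as long as fewer
than $2^m$ entries are needed.

All entries below the head are defined, so the heads increase. Suppose
$v=J^*(u)$ and $J^*(v)$ are defined, and $u=0$ or $v>u$. Then $u$ was a
head and $v$ was the next one. So $J^*(v)>v$. Thus $u$ is not a solution
for any function that agrees with $J^*$ at $u$ and at $J^*(u)$.

We maintain the following property. Some completion of $\alpha$
satisfies $J(u)_i=J^*(u)_i$ for all heavy pairs $(u,i)$. It holds
initially, and forgetting preserves it. When a variable $y$ is asked
for, let $E$ be the set of pairs that will be heavy once $y$ is
assigned. Define $J^*(u)$ for all $(u,i)\in E$. By $(*)$, change the
completion so that it agrees with $J^*$ on all of $E$. Answer with the
value of $y$ in this completion.

At the sink, define $v^*=J^*(u^*)$ and $J^*(v^*)$. In total, at most
$\kappa2^dK+2<2^m$ entries have been needed. Apply $(*)$ to the heavy
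pairs together with all pairs $(u^*,i)$ and $(v^*,i)$. We get a
completion of $\alpha$ under which $J$ agrees with $J^*$ at $u^*$ and
$v^*$. Under this completion $u^*$ is not a solution. This contradicts
Step~2. \qed

\section*{Propositions of Section~\ref{s:pls}: Structural Learning And Local Search}
\pf{p:pls}
\emph{Membership.} Consider the flat program from $F^*$ to $F$ built for
Proposition~\ref{p:sound}. It may be exponentially large. Number the
parts (nodes and subprograms) of it, and of each subprogram, in a
topological order. Address a node by the numbers of the nested parts
containing it, padded to a fixed polynomial length. Then every edge
increases the address lexicographically.

Given an address, descend through the derivation, keeping the current
triple $(S,W,r)$ of Lemma~\ref{l:unfold}. This computes the label, the
instruction and the successors of the node in polynomial time. Call a
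pair $(a,x)$ feasible if $a$ is the address of a node whose label is
satisfied by $(x,y)$. The source with any $x$ is feasible. Let the value
of $(a,x)$ be $a$, and let its neighbor be the result of executing $a$.
The neighbor is feasible and has a larger value. So every local maximum
is at the sink, where $(x,y)$ satisfies $F$.

\emph{Hardness.} The following problem \textsc{Iter} is
PLS-complete~\cite{mor01} (see also~\cite{fghs}). Given a circuit $J$
with $J(0)>0$, find $u$ such that either $J(u)<u$, or $J(u)>u$ and
$J(J(u))=J(u)$. Build $M_J$ and its full derivation by
Proposition~\ref{p:iter}, with $Y=\emptyset$. A satisfying assignment
gives $u$ with $J(u)>u$ and $J(J(u))\le J(u)$. Then $u$ or $J(u)$ solves
\textsc{Iter}. \qed

\pf{p:skol}
a)$\Rightarrow$b). Take a circuit for \textsc{Witness} and fix the
D-proof in its input.

b)$\Rightarrow$a). Apply Proposition~\ref{p:iter} to a universal circuit
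$J$, which evaluates on $U$ the circuit described by $Y$. As above, a
Skolem circuit for $\ex X{M_J}$ solves all instances of \textsc{Iter} of
the given size.

b)$\Rightarrow$c). Use the gates of the Skolem circuit as new variables
and its outputs as $X$. Evaluate the gates in order, each by a constant
number of tests and updates. Label each node with the defining clauses
of the gates evaluated so far and the results of the current tests. The
last label implies $F$.

c)$\Rightarrow$b). A run of a flat certificate from $x=0$ visits each
node at most once. So a circuit of polynomial size simulates it. \qed

\section*{Propositions of Section~\ref{s:g1}: The Exact Strength Of Re-use}
We use three known facts about the theories $S^1_2$ and $T^1_2$ of
bounded arithmetic. In them, $\varphi$ is a polynomial-time predicate
and $x$ is of polynomial length.
\begin{enumerate}
\item[(F1)] $T^1_2$ proves that every formula $\exists Z\,\phi$ with a
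$G_1$-proof is true under all assignments. $S^1_2$ proves this for
$G_1^*$~\cite{kp90},~\cite[Sect.~9.3]{kra95}.
\item[(F2)] Let $T^1_2$ prove $\forall a\exists x\,\varphi(a,x)$. Then
there are a polynomial-time predicate $\theta$ on strings of polynomial
length and polynomial-time functions $U_0,N,\mathit{cost},f$, all with
parameter $a$, for which $S^1_2$ proves the
following~\cite{bk94,bb09}:
\begin{gather*}
\theta(U_0),\qquad\theta(u)\Rightarrow\theta(N(u)),\qquad
\theta(u)\wedge N(u)=u\Rightarrow\varphi(a,f(u)),\\
\theta(u)\wedge N(u)\ne u\Rightarrow\mathit{cost}(N(u))<\mathit{cost}(u).
\end{gather*}
\item[(F3)] If $S^1_2$ proves $\forall a\exists x\,\varphi(a,x)$, it
proves $\varphi(a,f(a))$ for a polynomial-time $f$. If it proves
$\forall a\,\varphi(a)$, the propositional translations of this
statement have ER proofs constructible in polynomial
time~\cite{buss86,cook75}.
\end{enumerate}

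\pf{p:g1}
\emph{From $G_1$ to D-proofs.} Let $a=(\pi,F,y)$. Let $\varphi(a,x)$ say
that if $\pi$ is a $G_1$-proof of $\ex XF$, then $(x,y)$ satisfies $F$.
Apply (F1)--(F3) and substitute the bits of the given $\pi$ and $F$. We
get circuits depending on $Y$ and ER proofs of the four statements of
(F2), with $F(f(u),Y)$ in place of $\varphi$. Let $\mathit{cost}$ have
$m$ bits and put
\[
\Psi(t,u)=\theta(u)\wedge\bigl(N(u)=u\ \vee\ \mathit{cost}(u)+t<2^m\bigr).
\]
The four statements give short ER proofs of the hypotheses of
Proposition~\ref{p:ind}. They also give one of
$\Psi(2^m-1,u)\Rightarrow F(f(u),Y)$, since a cost of 0 cannot decrease.

Build $M$ by Proposition~\ref{p:ind}, on quantified variables disjoint
from $X$. Then $F$ has an ER derivation from $M$ in which the variables
of $X$ are introduced as the outputs of $f(U)$. We may assume that no
clause is repeated. The clauses of this derivation are jointly
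satisfiable for every value of $Y$. So each has a quantified variable.

The extended D-proof first adds to $F$ all other clauses of this
derivation, including $M$. It then removes the derived clauses in
reverse order. A defining clause is removed by R3 without premises. A
resolvent or a weakening is removed by Lemma~\ref{l:imp}, in at most
three lines. Finally, $M$ is removed by its full derivation.

\smallskip\noindent\emph{From $G_1^*$ to D-proofs without re-use.}
Here (F1) and (F3) directly give a circuit $f(Y)$ and an ER proof of
$F(f(Y),Y)$. Proceed as above with $M$ empty. No line is re-used.

\smallskip\noindent\emph{From D-proofs to $G_1$ and $G_1^*$.}
Let $x$ list all quantified variables of the D-proof. We suppress $Y$.
For a D-sequent $S=(\ds qHC)$ derived for a current formula $G$, put
\[
R_S(x,x')=C(x')\wedge\bigwedge_{D\in G}\bigl(D(x)\Rightarrow D(x')\bigr)
\wedge\bigwedge_{v\in x\setminus V(S)}(v\leftrightarrow v').
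\]
We derive the sequent $q(x),H(x)\vdash\exists x'R_S(x,x')$ by induction.

A derived sequent of this form can be instantiated at any tuple $z$ of
variables and constants. This costs polynomially many steps and uses the
sequent once. If $z$ is disjoint from $x$, derive the instance under the
hypothesis $x\leftrightarrow z$, quantify $x$ in this hypothesis, and
cut with $\vdash\exists x(x\leftrightarrow z)$. Otherwise, pass through
a fresh tuple first.

For R1 and R2, take $x'=x$. For R4, note that the formula $R$ of either
premise implies $R_S$, and cut on $v$. For R3, take $x'=x$ if $C(x)$
holds. Otherwise, let $x^0$ be $x$ with $v$ set so as to satisfy $C$,
and let $x^1,\dots,x^k$ be fresh. Assume $\neg C(x)$, $q(x)$ and $H(x)$.
The formulas $R_{S_j}(x^{j-1},x^j)$ for $j<i$ then imply $q_i(x^{i-1})$
and $H_i(x^{i-1})$. All $k$ of them imply $R_S(x,x^k)$. This is the
argument of Lemma~\ref{l:unfold}. It follows each clause and each
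variable along $x^0,\dots,x^k$ separately, so it has tree-like
propositional proofs of polynomial size. Introduce $\exists x'$ on the
right. Then, for $i=k,\dots,1$, quantify $x^i$ on the left and cut with
the $i$-th premise instantiated at $x^{i-1}$.

Rule R5 is treated in the same way, with $x^0=x$. So is a removal step,
which gives $\exists x\,(G\setminus\{C_1,\dots,C_k\})\vdash\exists x\,G$.
For an addition, the corresponding sequent is immediate. Cutting these
sequents together and dropping the vacuous quantifiers proves $\ex XF$.

Each inference costs a tree-like derivation of polynomial size that uses
each premise once. So we obtain a $G_1$-proof of polynomial size, and it
is tree-like if the D-proof has no re-use. \qed

\end{document}
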